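# A Quadratic Lower Bound for Linear Formulations of the Insertion, Swap, and Twist Neighborhoods for the Single Machine Total Weighted Tardiness Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ergun and Orlin search the insertion, swap, and twist neighborhoods for \(1||\sum w_jT_j\), and their dynasearch versions, in \(O(n^2)\) time. Once processing times and due dates are fixed, their algorithms form only linear functions of the weights, sums, and minima. We prove, with no complexity assumption, that every algorithm of this kind needs \(\Omega(n^2)\) steps in the worst case. More generally, a linear program that describes the weights for which the current schedule is locally optimal needs \(\Omega(n^2)\) inequalities. Their \(O(nK)\) bound for swaps of range \(K\) is optimal in the same sense. For arbitrary algorithms we give reductions from verifying a min-plus convolution bound and from Max-3-SAT.

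**Key words:** neighborhood search, single machine scheduling, extended formulations, lower bounds

## 1 Introduction

In the problem \(1||\sum w_jT_j\), one machine processes \(n\) jobs, and job \(j\) has length \(p_j\), weight \(w_j\), and due date \(d_j\). If it completes at time \(C_j\), its tardiness is \(T_j=(C_j-d_j)^+\), where \(x^+=\max(x,0)\). The goal is to order the jobs so that \(\sum w_jT_j\) is smallest.

Local search for this problem moves one job (an insertion), exchanges two jobs (a swap), or reverses a segment (a twist). The dynasearch heuristics of Congram et al. [6] and Grosso et al. [11] apply several moves on disjoint segments at once. Ergun and Orlin [8] search all of these neighborhoods in \(O(n^2)\) time, and the swaps of range \(K\) in \(O(nK)\) time. Their method has since been carried over to other scheduling problems [12]. It evaluates every move, and one may ask whether a smaller recursion or network could find the best move without doing so. We know of no published superlinear lower bound for this task.

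Lower bounds for neighborhood search usually rest on a hardness hypothesis, as in the work of de Berg et al. [3] on the traveling salesman problem. However, the 3SUM, shortest paths, and min-plus convolution hypotheses were refuted in 2026 [2], and so was the hyperclique hypothesis [1, 5, 9].

In this paper, we prove unconditional bounds in a model that contains the algorithms of [8]. It also contains every shortest path, network flow, or linear programming formulation in which the weights enter only the objective, and do so linearly. In this model all of the search times of [8] are optimal up to constant factors. The proofs use the rectangle covering method of Yannakakis [16].

The model excludes algorithms that branch on the weights, and we claim no quadratic bound for them. For these we give two reductions. An \(O(n^\gamma)\) test of swap or twist optimality verifies a bound on a min-plus convolution with the same exponent. An \(O(n^\gamma)\) test of swap optimality also solves Max-3-SAT on \(v\) variables in \(2^{35\gamma v/53}\operatorname{poly}(v)\) time. For \(\gamma\le1.45\) this would beat \(O(2^{0.9601v})\), the best bound that we know [4].

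## 2 Neighborhoods

The current schedule is \(\pi^*=(1,\dots,n)\). We fix the lengths and due dates and let the weights vary. The cost \(c_w(\sigma)\) of a schedule \(\sigma\) is linear in \(w\), and so is \(\Delta_w(\sigma)=c_w(\sigma)-c_w(\pi^*)\). For a neighborhood \(\mathcal N\), the weights for which \(\pi^*\) is locally optimal form the cone

\[
\mathcal L(\mathcal N)=\{w\ge0:\Delta_w(\sigma)\ge0\text{ for all }\sigma\in\mathcal N\}.
\]

A *formulation* of \(\mathcal N\) is a system of linear equations and inequalities, in \(w\) and any auxiliary variables, whose projection onto \(w\) is \(\mathcal L(\mathcal N)\). Its *size* is the number of inequalities. The system may depend on the lengths and due dates in any way. Listing the moves gives size \(O(n^2)\) for insertions, swaps, and twists.

Suppose that the cost of a best neighbor is the minimum, over a fixed polyhedron with \(s\) inequalities, of a linear objective whose coefficients are linear in \(w\). Take the dual constraints, and require that \(w\ge0\) and that the dual objective be at least \(c_w(\pi^*)\). This is a formulation of size \(s+n+1\).

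A *min-sum program* is a fixed sequence of steps. Each step computes a linear function of \(w\), a nonnegative combination of two earlier values, or the minimum of two earlier values. The algorithms of [8] sort only by length and lateness, so for fixed lengths and due dates they are min-sum programs.

Dynamic programs are well known to give linear programs [15]. Here, introduce a variable for each step, and replace each step \(y=\min(y',y'')\) by \(y\le y'\) and \(y\le y''\). The true values are feasible, and by induction no variable can exceed its true value. Now require that \(w\ge0\) and that the output be at least \(c_w(\pi^*)\). Thus a program that finds the best cost with \(s\) minima gives a formulation of size \(2s+n+1\).

Hence it suffices to bound the size of formulations. We write \([m]=\{1,\dots,m\}\).

**Lemma 1** *Let \(x_{ij}\in\mathcal N\) for \(i\in[r]\) and \(j\in[m]\). Suppose that for each \(\theta\in[m]\) and \(\epsilon\in\{-1,1\}^r\) there is a \(w\in\mathcal L(\mathcal N)\) such that, for all \(i\) and \(j\),*

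\[
\Delta_w(x_{ij})>0\iff\epsilon_i(2\theta+1-2j)>0.\tag{1}
\]

*Then every formulation of \(\mathcal N\) has size at least \(rm\).*

**Proof.** The minimum of \(\Delta_w(x_{ij})\) over the formulation is 0. By duality, on the feasible set this function is a fixed nonnegative combination of the slacks of the inequalities. Let \(S_k\) be the set of pairs \((i,j)\) for which slack \(k\) has a positive coefficient.

Consider a triple \((i,j,\epsilon)\) with \(\epsilon_i=1\). Take the weights for \(\theta=j\) and \(\epsilon\), and extend them to a feasible solution. Since \(\Delta_w(x_{ij})>0\), some slack \(k\) with \((i,j)\in S_k\) is positive. Charge the triple to \(k\). Then \(\Delta_w\) is positive on all of \(S_k\), so

\[
\epsilon_{i'}(2j+1-2j')>0\quad\text{for all }(i',j')\in S_k.
\]

Suppose that \(S_k\) meets \(q\) rows. For a triple charged to \(k\), there are at most \(q\) choices of \(i\). The displayed condition forces \(j\) to be the last column of \(S_k\) in row \(i\), and it then determines \(\epsilon\) on all \(q\) rows. So \(k\) is charged at most \(q2^{r-q}\le2^{r-1}\) times. There are \(rm2^{r-1}\) triples. ■

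The nonnegative array \(|2\theta+1-2j|+\epsilon_i(2\theta+1-2j)\) has the sign pattern (1). It is of the form

\[
a_i+b_j+e_ij+f_{i+j},\tag{2}
\]

with \(f=0\). We will make such arrays appear as move costs while keeping every other move from improving.

A positive vector \(w^0\) *isolates* a set \(X\subseteq\mathcal N\) if \(\Delta_{w^0}=0\) on \(X\), and every other move either has \(\Delta_{w^0}>0\) or has \(\Delta_w=0\) for all \(w\).

**Lemma 2** *Suppose that the lengths and due dates are integers and that an integer vector \(w^0\) isolates \(X\). Let \(u\in\mathbb R^n\) and \(\lambda>n\|u\|_\infty\sum_jp_j\). Then \(w=\lambda w^0+u\) is positive, \(\Delta_w=\Delta_u\) on \(X\), and \(\Delta_w>0\) wherever \(\Delta_{w^0}>0\).*

**Proof.** Positive values of \(\Delta_{w^0}\) are at least 1, while \(|\Delta_u|<\lambda\) and \(\|u\|_\infty<\lambda\). ■

The constructions use the following kinds of jobs.

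- A *mover* is due exactly at its completion time in \(\pi^*\).
- A *wall* is also due at its completion time, and its weight exceeds the cost of \(\pi^*\). Any move that delays it is worse than \(\pi^*\).
- A *bonus job* is late by 1.
- A *marker* has due date 0.

Appending sufficiently long walls preserves isolation, since a move that involves them either delays one or puts one ahead of an original job. Thus the quadratic bounds below extend to all large \(n\).

### 2.1 The Insertion Neighborhood

Let \(\Lambda=10m^2\). The schedule consists of the triples (mover \(i\), wall, bonus job \(i\)) for \(i=1,\dots,m\), followed by the pairs (wall, marker \(j\)) for \(j=1,\dots,m\).

Mover \(i\) has length and weight \(m+i\). Bonus job \(i\) has length 1 and weight \(2i\Lambda\). Each marker has length 1 and weight \(\Lambda\). We choose the wall lengths so that, from a suitable origin, mover \(i\) completes at \(i\Lambda\), bonus job \(m\) at \((m+1)\Lambda+1\), and marker \(j\) at \((m+1+j)\Lambda\). Each wall then has length at least \(\Lambda/2\).

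Let \(x_{ij}\) insert mover \(i\) just after marker \(j\). Let \(\mu_i\) be the weight of mover \(i\), let \(\alpha_i\) be the total weight of bonus jobs \(i,\dots,m\), and let \(\beta_j\) be the total weight of markers \(1,\dots,j\). Then

\[
\Delta(x_{ij})=\mu_i(m+1+j-i)\Lambda-\alpha_i-(m+i)\beta_j.\tag{3}
\]

Our weights give \(\alpha_i=(m+i)(m+1-i)\Lambda\) and \(\beta_j=j\Lambda\), so (3) is zero.

**Theorem 1** *For this instance with \(5m\) jobs, every formulation of the insertion neighborhood has size at least \(m^2\).*

**Proof.** We show that the weights isolate the moves \(x_{ij}\). No job is early, and each late job directly follows a wall. Hence every backward insertion increases the cost, and so does a forward insertion of a wall.

Moving a bonus job or a marker forward saves nothing unless the job passes a wall. In that case its own cost grows by at least \(\Lambda^2/2=5m^2\Lambda\). The jobs that it passes advance by 1, which saves at most \(3m^2\Lambda\).

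Inserting mover \(i\) after bonus job \(k-1\), where \(i<k\le m\), changes the cost by

\[
(k-i)(m+1-k)\Lambda-(m+i)(m+k)\ge\Lambda-4m^2>0.
\]

Inserting it after bonus job \(m\) changes the cost by \(m+i>0\). Inserting it after a wall or another mover costs strictly more than stopping one position earlier. This proves isolation.

The quantities \(\mu_i,\alpha_i,\beta_j\) can be perturbed independently. So (3) can be made equal to \((m+i)(a_i+b_j+e_ij)\) for any \(a,b,e\). Apply Lemmas 2 and 1. ■

### 2.2 The Swap Neighborhood

We list \(6m\) jobs in the following order:

- the pairs (mover \(i\), bonus job) for \(i=1,\dots,m\);
- *hinge jobs* \(1,\dots,2m\), where hinge job \(l\) is late by \(l\);
- the pairs (bonus job, marker \(j\)) for \(j=m,m-1,\dots,1\).

Mover \(i\) has length \(m+1+i\), marker \(j\) has length \(m+1-j\), and the other listed jobs have length \(2m+2\). Between each two consecutive listed jobs we put a wall, so that the listed jobs complete \(\Lambda=40m^2\) apart. Each wall has length at least \(36m^2\).

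Markers have weight 1, and mover \(i\) has weight \(1+\mu_i/\Lambda\). Let \(\alpha_i\) be the total weight of the bonus jobs paired with movers \(i,\dots,m\). Let \(\beta_j\) be the total weight of those paired with markers \(j,\dots,m\). Let \(\Gamma(t)=\sum_lh_l\min(l,t)\), where \(h_l\) is the weight of hinge job \(l\).

Let \(x_{ij}\) swap mover \(i\) and marker \(j\), and put \(t=i+j\). The mover is delayed by \((6m+3-2t)\Lambda\). The marker advances by that amount plus \(t\), and the jobs between them advance by \(t\). Thus

\[
\Delta(x_{ij})=\mu_i(6m+3-2t)-(m+1-j)t-\alpha_i-\beta_j-\Gamma(t).\tag{4}
\]

Set \(h_l=3\), so that \(\Gamma(t)=3t(4m+1-t)/2\), and set

\[
\begin{aligned}
\mu_i&=3m+2i,\\
\alpha_i&=3m(2m+1-2i)+i(10m+7-5i)/2,\\
\beta_j&=3m(4m+2-2j)-j(14m+5-5j)/2.
\end{aligned}
\]

Substitution shows that (4) is zero. The bonus weights are \(\alpha_i-\alpha_{i+1}=m+5i-1\) and \(\beta_j-\beta_{j+1}=13m-5j\) for \(i,j<m\), together with \(\alpha_m\) and \(\beta_m\). All of them are at least 2.

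**Lemma 3** *These weights isolate the moves \(x_{ij}\) among all insertions, swaps, and twists.*

**Proof.** Let \(k<l\) be the first and last positions that a move changes. A backward insertion over two or more jobs delays a wall. Every other move delays job \(k\), so we may assume that job \(k\) is not a wall. Then job \(k+1\) is a wall. A twist of four or more jobs delays this wall, because wall \(k+3\) is longer than job \(k\). Shorter twists are swaps.

In \(\pi^*\), the bonus and hinge jobs together cost \(\alpha_1+\beta_1+\Gamma(2m)\le27m^2\). Advancing all markers by \(2m+2\) saves at most \(4m^2\). So a forward insertion, or a swap in which job \(l\) is not a marker, saves at most \(31m^2\). It increases the cost of job \(k\) by at least \(36m^2\).

It remains to consider swaps in which job \(l\) is a marker and job \(k\) is not a mover. If job \(k\) is a marker, then it is shorter than job \(l\), and a wall is delayed. Otherwise job \(k\) has weight at least 2 and is delayed by some \(D\ge\Lambda\). This costs at least \(2D\), and the move saves at most \(D+31m^2\). ■

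**Theorem 2** *For this instance with \(12m-1\) jobs, every formulation of the swap neighborhood has size at least \(m^2\).*

**Proof.** Multiplying the weights by \(\Lambda\) gives an integer isolating vector. Consider perturbations that leave the marker weights unchanged. They can change the \(\mu_i\), \(\alpha_i\), and \(\beta_j\) independently. They can also change \(\Gamma(1),\dots,\Gamma(2m)\) arbitrarily, since \(\Gamma(t)-\Gamma(t-1)=\sum_{l\ge t}h_l\). By (4), they produce every array (2). Apply Lemmas 2 and 1. ■

### 2.3 The Twist Neighborhood

A long twist would delay the walls inside it, so here we use a different instance. All jobs have length \(\Lambda=16m^2\). The first \(L=6m\) jobs have the common due date \(L\Lambda\). They have weight 1, except that job \(L\) has weight 2. For \(y\in[4m]\), job \(L+y\) is a bonus job of weight \(y\Lambda\). The cost of \(\pi^*\) is less than \(\Lambda^2\).

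Twists within the first \(L\) jobs never change the cost. A twist that delays a bonus job increases the cost, since that job alone then costs more than \(\Lambda^2\).

Every other twist reverses positions \(i,\dots,L+j\) for some \(i\le L\) and \(j\in[4m]\) with \(i+j\le L+2\). Call it \(\tau(i,j)\). Each bonus job \(L+y\) that moves saves \(y\Lambda\), and its position goes to a job that becomes late by \(y\Lambda\). So the cost is unchanged if \(i+j\le L\). Otherwise job \(L\) becomes late and the cost increases. Thus the weights isolate the twists \(\tau(i,j)\) with \(i+j\le L\).

Take any numbers \(G(0),\dots,G(L)\) and \(\beta_1,\dots,\beta_{4m}\). Define a perturbation \(u\) by

\[
u_k=G(k+1)-2G(k)+G(k-1)\ \ (k<L),\qquad u_L=0,\qquad\sum_{y\le j}u_{L+y}=-\Lambda\beta_j.
\]

For \(i+j\le L\), summation by parts gives

\[
\begin{aligned}
\Delta_u(\tau(i,j))/\Lambda&=\sum_{k=i}^{i+j-1}(i+j-k)u_k+\beta_j\\
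&=G(i+j)-G(i)-j\,[G(i)-G(i-1)]+\beta_j.
\end{aligned}\tag{5}
\]

**Theorem 3** *For this instance with \(10m\) jobs of equal length, every formulation of the twist neighborhood has size at least \(m^2\).*

**Proof.** Let \(I=\{2,4,\dots,2m\}\) and \(J=2m+I\). First take \(G(k)=-1\) for odd \(k<2m\), and \(G(k)=0\) otherwise. Take \(\beta_j=j\) for \(j\in J\), and \(\beta_j=j+2\) otherwise.

If \(i\in I\), then (5) equals \(G(i+j)-j+\beta_j\). This is zero for \(j\in J\) and positive for other \(j\). If \(i\notin I\), then (5) is at least \(\beta_j-1>0\). So Lemma 2 gives integer weights that isolate the moves \(x_{ij}=\tau(2i,2m+2j)\), where \(i,j\in[m]\).

For \(x_{ij}\), formula (5) involves \(G(2i-1)\), \(G(2i)\), \(G(2m+2i+2j)\), and \(\beta_{2m+2j}\). The first two arguments are at most \(2m\) and the third exceeds \(2m\). Hence a second perturbation produces every array (2). Apply Lemmas 2 and 1. ■

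## 3 Extensions

We first extend the bounds to the dynasearch and restricted swap neighborhoods. We then turn to arbitrary algorithms.

### 3.1 Dynasearch Neighborhoods

Moves on disjoint segments change the cost additively. So a dynasearch neighborhood has the same cone \(\mathcal L\) as the set of its single moves.

**Corollary 1** *For any nonempty choice of move types among insertions, swaps, and twists, there are instances on which every formulation of the dynasearch neighborhood has size \(\Omega(n^2)\). On these instances, every min-sum program for the cost of a best neighbor takes \(\Omega(n^2)\) minima.*

**Proof.** Theorems 1 and 3 cover insertions alone and twists alone. Lemma 3 and the proof of Theorem 2 cover every choice that includes swaps.

For insertions together with twists, use the instance of Section 2.1. A twist of two jobs is an insertion, and it is not an \(x_{ij}\). Any longer twist contains a wall, and we may assume that it delays none. If it contains two walls, then the first is delayed, because the jobs before it in the segment have total length at most \(2m+1<\Lambda/2\). So it contains exactly one wall. It then advances at most one late job past the wall.

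If the first job of the twist is a bonus job or a marker, then it passes the wall. It cannot be a mover's predecessor at no cost: it pays at least \(\Lambda^2/2\), while an advanced bonus job saves at most \(2m\Lambda\). This leaves the twists that start with a mover and the twists that end with a marker. We exclude both by splitting every wall into three walls, of which the second is longer than \(2m+1\) and the others have length 1. The proof of Theorem 1 is unaffected, since a job must still pass all three walls to reach the next late job. After the split, a twist that contains a unit wall and the long wall after it delays the unit wall. A twist that starts with a wall delays that wall. Any other twist lies within (bonus job, mover, unit wall) or (marker, unit wall). It advances no late job and delays its first job. So every twist increases the cost, and the moves \(x_{ij}\) remain isolated. ■

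### 3.2 Restricted Swap Neighborhood

Here the jobs in positions \(k<l\) may be swapped only if \(l-k<K\).

**Theorem 4** *For \(12\le K\le n\), there is an instance with \(n\) jobs on which every formulation of the restricted swap neighborhood has size \(\Omega(nK)\).*

**Proof.** Let \(m=\lfloor K/12\rfloor\) and \(q=\lfloor(n+K)/2K\rfloor\ge n/3K\). Schedule \(q\) copies of the instance of Section 2.2, shifting the due dates of each copy by its start time. Put \(K\) walls of length \(\Lambda\) between consecutive copies, and append such walls until there are \(n\) jobs.

All swaps within a copy are allowed, and no swap between copies is. A swap whose first job is a new wall delays that wall. A swap whose second job is a new wall advances no late job and delays the first job. So the \(qm^2\) moves \(x_{ij}\) are isolated. The copies can be perturbed independently, and Lemma 1 applies with \(r=qm\). ■

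### 3.3 Arbitrary Algorithms and Min-Plus Convolution

From now on we use a word RAM with logarithmic word size. An *\(O(n^\gamma)\) test*, where \(\gamma\ge1\), decides local optimality in that time whenever the data are integers bounded by a fixed polynomial in \(n\).

*Convolution verification* asks whether \(a_i+b_j+f_{i+j}\ge0\) for all \(i,j\in[m]\), given polynomially bounded integers. It is a decision form of min-plus convolution [7]. A truly subquadratic algorithm for it was found only recently [2].

**Corollary 2** *An \(O(n^\gamma)\) test for swaps, for twists, or for all three move types together gives an \(O(m^\gamma)\) algorithm for convolution verification.*

**Proof.** Realize (2) with \(e=0\), up to a positive factor, as in Theorem 2 or 3. The perturbation consists of first and second differences of the input, so it takes \(O(m)\) time to compute. By Lemma 2, polynomially bounded weights suffice, and \(\pi^*\) is locally optimal exactly when the array is nonnegative. ■

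### 3.4 Arbitrary Algorithms and Hypercliques

Ergun and Orlin [8] express the cost of the jobs between two swapped jobs as a difference of two piecewise linear functions, one for each end of the swap. In Section 2.2 all the useful breakpoints lie in one central block. We now spread them through the schedule. This gives a lower bound that does not depend on the difficulty of convolution.

We are given a 3-uniform hypergraph with 53 parts, each with vertices \(0,\dots,N-1\). A *hyperclique* is a choice of one vertex per part such that every three chosen vertices form an edge. By adding a vertex to each part, we may assume that vertex \(N-1\) lies in no edge.

**Encoding the choices.** We cover triples of parts by short prefixes, an idea due to Künnemann [13] and to Gorbachev and Künnemann [10]. Divide the parts into groups \(\mathsf{a,b,c,d,e,f,g,h,k}\) of sizes \(9,4,5,5,4,8,6,6,6\). Each letter also denotes the choices in its group, read as a number in base \(N\).

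Let \(M=N^{35}\). A *left index* \(i\in[0,M)\) has the base \(N\) digits \((\mathsf{c,b,a',d,g,h})\), most significant first, where \(\mathsf a'\) has nine digits. For a *right index* \(j\in[M,2M)\), the digits of \(j-M\) are \((\mathsf{a,b,e,c,d,f})\). Writing \(\langle\mathsf{bcd}\rangle\) for concatenation, put

\[
u_i=(\mathsf a'+2N^9\langle\mathsf{bcd}\rangle,\mathsf h,\mathsf g,0,0,0),\qquad
u_j=(-\mathsf a-2N^9\langle\mathsf{bcd}\rangle,0,0,\mathsf f,\mathsf e,\mathsf d).
\]

Let \(z=u_i+u_j\), and call \((i,j)\) *admissible* if \(0\le z_1<N^6\). In that case the two indices agree on \(\mathsf{b,c,d}\), and we set \(\mathsf k=z_1=\mathsf a'-\mathsf a\). So an admissible pair chooses a vertex in every part, and \(z=(\mathsf{k,h,g,f,e,d})\). Every hyperclique arises in this way, because it avoids vertex \(N-1\) and hence has \(\mathsf a+\mathsf k<N^9\).

Let \((M_0,\dots,M_6)=(1,N^6,N^{12},N^{18},N^{26},N^{30},N^{35})\), so that \((z_1,\dots,z_t)\) ranges over \(M_t\) values. The data \((\lfloor\ell/M_t\rfloor,z_1,\dots,z_t)\) determine every group except those shown below.

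| \(\ell,t\) | \(i,1\) | \(i,2\) | \(i,4\) | \(i,5\) | \(i,6\) | \(j,0\) | \(j,3\) | \(j,4\) |
|---|---|---|---|---|---|---|---|---|
| missed | efh | efg | ade | abd | abc | ghk | cdf | bcde |

No three groups meet all eight sets. Such a triple would contain a member of abc and a member of ghk.

- If it contains f, then its member of abc must lie in both ade and bcde, which is impossible.
- If it contains e, then that member must lie in both abd and cdf, which is impossible.
- Otherwise it contains g and h, and the first contradiction recurs.

So each triple of parts is determined in some column, and we assign it to one. In \(O(M)\) time we obtain integer tables \(\varphi_t\), with entries at most \(M\) in absolute value, such that for every admissible pair

\[
F(i,j)=\sum_{t=0}^6\big[\varphi_t(\lfloor j/M_t\rfloor,z_1,\dots,z_t)-\varphi_t(\lfloor i/M_t\rfloor,z_1,\dots,z_t)\big]
\]

is twice the number of missing edges, minus 1. Left and right indices use different rows of each table, since \(M_t\) divides \(M\).

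**Turning tables into convex functions.** Let \(B=1400M^3\), \(R=B^7\), and \(Z=B^{13}\). Below, \(\Theta,\nu,A,W\) are sufficiently large fixed powers of \(B\), chosen in this order. This is possible because each quantity that they must exceed is bounded by a fixed power of \(B\).

Put \(\kappa_\ell=\sum_{t=1}^6u_{\ell,t}B^{7-t}\), so that \(|\kappa_\ell|\le R/2\). The pair \((i,j)\) is admissible exactly when \(s=\kappa_i+\kappa_j\) lies in \([0,N^6B^6)\).

To a prefix \((z_1,\dots,z_t)\) assign the interval \([y,y+e_t]\), where \(y=\sum_{l\le t}z_lB^{7-l}\) and \(e_t=2MB^{6-t}\). It contains every admissible \(s\) with this prefix. For fixed \(t\), the intervals are at least \(B^{7-t}/2\) apart.

For each row \(b\) of \(\varphi_t\), let \(h_{t,b}(s)\) equal \(bB^{2t}s^2+Z\varphi_t(b,z_1,\dots,z_t)\) at both ends of each interval. Interpolate linearly, and extend the first and last pieces. On an interval, \(h_{t,b}\) exceeds this expression by an amount between 0 and \(bB^{2t}e_t^2/4\le Z/700\).

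The difference \(h_{t,b+1}-h_{t,b}\) is convex. Indeed, between intervals starting at \(y<y'\), the quadratic term contributes \(B^{2t}(y'-y)\ge B^{7+t}\) to each of the two changes of slope. The table contributes at most \(4MZ/(B^{7-t}/2)=8MB^{6+t}\) in absolute value.

Let \(\chi_\ell\) be 1 for right indices and 0 for left indices, and define

\[
x_\ell=\sum_{t=0}^6B^{2t}\lfloor\ell/M_t\rfloor,\qquad
H_\ell(s)=\sum_{t=0}^6h_{t,\lfloor\ell/M_t\rfloor}(s)+\chi_\ell\Theta(-s)^+.
\]

The \(x_\ell\) are strictly increasing integers, and each \(H_{\ell+1}-H_\ell\) is convex. These differences have \(O(M)\) breakpoints in total, because term \(t\) changes fewer than \(2M/M_t\) times and has at most \(2M_t\) breakpoints.

At \(s=\kappa_i+\kappa_j\), let \(E(i,j)=H_j(s)-H_i(s)-(x_j-x_i)s^2\). For large \(\Theta\),

\[
|E(i,j)-ZF(i,j)|\le Z/100\ \text{ if }(i,j)\text{ is admissible},\qquad E(i,j)\ge Z\ \text{ if }s<0.\tag{6}
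\]

We next add affine terms, which will cancel \((x_j-x_i)s^2\) against the costs of the swapped jobs:

\[
G_\ell(s)=H_\ell(s)-2x_\ell\kappa_\ell(s-\kappa_\ell)+x_\ell[\nu(s+R)+s+A]+4\nu\chi_\ell x_\ell(s+A-\kappa_\ell).
\]

With \(\xi=x_{\ell+1}-x_\ell\) and \(\xi'=\chi_{\ell+1}x_{\ell+1}-\chi_\ell x_\ell\), we can write

\[
G_{\ell+1}-G_\ell=(\xi+4\nu\xi')(s+A)+(\nu\xi+\beta)(s+R)+\alpha+\sum_y\omega_y(s-y)^+.
\]

Here \(\omega_y\ge0\), the \(y\) are integers in \([0,R]\), \(\beta\) does not depend on \(\nu\) or \(A\), and \(\alpha\) does not depend on \(A\). Choose \(\nu\ge R+|\beta|\) and \(A\ge2R+|\alpha|\) for all \(\ell\). Substitute \(\alpha=\alpha[(s+A)-(s+R)]/(A-R)\), and put \(\delta=s+A\). For \(s\ge-R\) we get

\[
G_{\ell+1}(s)-G_\ell(s)=\sum_k\omega_k(\delta-y_k)^+,\tag{7}
\]

with \(\omega_k\ge0\) and integers \(y_k\in[0,2A]\). The term with \(y_k=0\) has coefficient at least \(4\nu\xi'\).

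For left \(i\) and right \(j\), set

\[
\begin{aligned}
w_j&=W+\kappa_j^2+(\nu+1)\kappa_j,\\
w_i&=W-\kappa_i^2-(\nu+1)\kappa_i-\nu R-A-4\nu(A+\kappa_i),\\
\rho_i&=4\nu x_i(A+\kappa_i)/w_i.
\end{aligned}
\]

Expanding at \(s=\kappa_i+\kappa_j\) gives

\[
G_j(s)-G_i(s)+w_i(x_j-x_i-\rho_i)-w_j(x_j-x_i)=E(i,j).\tag{8}
\]

**The jobs.** Schedule one *index job* for each \(\ell\), in order. Between index jobs \(\ell\) and \(\ell+1\), put one hinge job for each term of (7). Separate each two consecutive jobs by a *barrier*. There are \(n=\Theta(M)\) jobs, where \(\Theta(\cdot)\) denotes order of growth.

Choose \(W\) so that all \(w_\ell\in[1,2W]\) and all \(\rho_i\le1/2n\). Let \(Y=40nWA\), \(\Lambda=100nY\), and \(D=A+N^6B^6-1<2A\). In the table, \(C\) is the job's completion time in \(\pi^*\).

| job | length | weight | due date |
|---|---|---|---|
| left \(i\) | \(4A-\kappa_i\) | \(w_i\) | \(C+\lfloor\Lambda\rho_i\rfloor\) |
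| right \(j\) | \(5A+\kappa_j\) | \(w_j\) | 0 |
| hinge \(k\) | \(2A\) | \(\lfloor\Lambda\omega_k\rfloor+1\) | \(C+y_k\) |
| barrier | at least \(\Lambda/n\) | \(c(\pi^*)+1\) | \(C+D\) |

The barriers between index jobs \(\ell\) and \(\ell+1\) have integer lengths that sum to \(\Lambda(x_{\ell+1}-x_\ell)\). The data are polynomially bounded integers, and the construction takes \(O(M)\) time.

**Theorem 5** *An \(O(n^\gamma)\) test for swaps, or for all three move types together, decides the 53-part hyperclique problem in \(O(N^{35\gamma})\) time. It also solves Max-3-SAT on \(v\) variables in \(2^{35\gamma v/53}\operatorname{poly}(v)\) time.*

**Proof.** Only right jobs are late. Every job is longer than \(D\), and an improving move cannot delay a barrier by more than \(D\). As in Lemma 3, this leaves forward insertions and swaps whose first job is not a barrier.

The first job then passes a barrier, which costs at least \(\Lambda/2n>Y\). If no right job advances by more than \(6A\), the saving is at most \(12nWA<Y\). So an improving move is a swap whose second job is a right job. Its first job is not a hinge job, since then a barrier would be delayed by \(3A+\kappa_j>D\).

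Thus the move swaps index jobs \(\ell<j\). Let \(\delta\le D\) be the length of job \(j\) minus that of job \(\ell\). Both jobs move by \(\Lambda(x_j-x_\ell)\) plus at most \(6An\). These excess distances, the shifts of the index jobs in between, and the rounding in the table affect the cost by at most \(Y\) in total.

Suppose that \(\ell\) is a right index. Then \(w_j-w_\ell=\delta(\nu+1+\kappa_\ell+\kappa_j)\), and the second factor lies in \([1,2\nu+1]\).

- If \(\delta=0\), the two jobs are identical.
- If \(\delta<0\), the cost grows by at least \(\Lambda-Y\).
- If \(\delta>0\), the hinge jobs with \(y_k=0\) cost at least \(4\nu\delta\Lambda(x_j-x_\ell)\). Again the cost grows by at least \(\Lambda-Y\).

Finally, let \(\ell=i\) be a left index. Then \(\delta=s+A\), and \(\delta\le D\) means that the pair is admissible or that \(s<0\). By (7) and (8), the change in cost is within \(Y\) of \(\Lambda E(i,j)\). By (6), it is negative exactly when the pair is admissible and \(F(i,j)=-1\). So an improving move exists if and only if there is a hyperclique.

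For each fixed \(k\ge4\), Max-3-SAT on \(v\) variables reduces to polynomially many \(k\)-part 3-uniform hyperclique instances with \(O(2^{v/k})\) vertices per part [14]. Taking \(k=53\) gives the second statement. ■
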